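# Horizon-Free Tables for Quantile MDPs: A Construction, a Learning Algorithm, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Value-at-Risk in Markov decision processes (MDPs) store a table of risk levels at every time and state. With the discretization of Hau et al. (2024), losing at most $\varepsilon$ in the risk level over horizon $T$ takes on the order of $T/\varepsilon$ entries. This paper determines how far that number can be reduced. If returns have range $R$ and a loss of $\eta$ in value is allowed, then $O(L/\varepsilon)$ entries suffice, where $L=\log(2+2\varepsilon R/\eta)$. The bound does not depend on the horizon, the discount factor, or the numbers of states and actions. For bounded integer undiscounted rewards, it gives $O(\log(T)/\varepsilon)$ entries with no loss in value. Tables of this size can be learned model-free in polynomial time. We also construct MDPs in which every near-optimal policy, even a randomized history-dependent one, uses $\Omega(L/\varepsilon)$ distinct actions at a single time and state. The two bounds match up to a constant whenever $C\log\log(1/\varepsilon)\le L\le e^{c/\varepsilon}$, for absolute constants $c$ and $C$.

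## 1 Introduction

Many sequential decisions are judged by the return that can be guaranteed with a prescribed probability. This is the Value-at-Risk (VaR) objective. Unlike the expected return, it generally requires history-dependent policies. Li et al. (2022) and Hau et al. (2023) showed that the history can be summarized by a running risk level. Hau et al. (2024) turned this into a Q-learning algorithm that keeps $J$ levels for every time, state, and action.

The size of the table is the main price of the objective. Each Bellman update rounds the level by up to $1/J$, and these errors add up. Accuracy $\varepsilon$ therefore calls for $J\approx T/\varepsilon$, which makes the whole table quadratic in the horizon. Rounding the reward target instead has the same difficulty, since it also incurs an error at every step.

In this study, we show that the horizon can be removed from the number of entries, and we identify what replaces it. Our first contribution is a backward recursion that selects a coarse decision rule at each step *with no loss* in a suitable potential. All approximation error is paid once, at the two ends of the recursion. This yields $O(L/\varepsilon)$ entries, where $L$ is essentially the number of bits to which the VaR is required. Our second contribution is a matching lower bound. It rests on a betting game in which a near-optimal player must name many different stakes, and it applies to every way of representing a policy.

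Section 2 sets up the model and the $T/\varepsilon$ baseline. Section 3 gives the construction and its model-free version. Section 4 gives the lower bound, and Section 5 discusses earlier work and what remains open.

## 2 Preliminaries and Formal Model

The claims of this section are proved in Appendix A.

**Notation.** Random variables carry a tilde, and $\log$ is the natural logarithm. A *step function* is constant on each of finitely many consecutive intervals, which are open on the left and closed on the right. A *$K$-step rule* is an action-valued step function with at most $K$ intervals.

**MDPs with a VaR objective.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A$. It has transition probabilities $p(s,a,s')$, rewards $r(s,a)\in[\underline R,\bar R]$, a discount factor $\gamma\in(0,1]$, and a horizon $T$. The return and its range are

$$\tilde G=\sum_{k=0}^{T-1}\gamma^k r(\tilde s_k,\tilde a_k),\qquad R=(\bar R-\underline R)\sum_{k=0}^{T-1}\gamma^k>0 .$$

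Let $\mathrm{VaR}_\alpha[\tilde x]=\max\{z:\mathbb P[\tilde x<z]\le\alpha\}$. Let $v^\star(s_0,\alpha)$ be the largest $\mathrm{VaR}_\alpha[\tilde G]$ over all policies started in $s_0$.

**Definition 2.1.** Let $\varepsilon\in(0,1)$, $\eta\ge0$ and $\alpha\in(0,1-\varepsilon)$. A policy $\pi$ is *$(\varepsilon,\eta)$-optimal at $(s_0,\alpha)$* if

$$\mathbb P^{\pi,s_0}\big[\tilde G<v^\star(s_0,\alpha)-\eta\big]\le\alpha+\varepsilon .$$

Equivalently, its VaR at level $\alpha+\varepsilon$ is at least $v^\star(s_0,\alpha)-\eta$.

**Policy tables.** A *$K$-step table* consists of a $K$-step rule $f_k(s,\cdot)$ on $\mathbb R$ for each time $k$ and state $s$. It is executed from an initial target $z_0$ by

$$a_k=f_k(s_k,z_k),\qquad z_{k+1}=z_k-\gamma^k r(s_k,a_k). \tag{1}$$

Execution does not use the transition model. We call the table *$(\varepsilon,\eta)$-optimal* if, for every $(s_0,\alpha)$, some $z_0$ makes (1) an $(\varepsilon,\eta)$-optimal policy. As in Hau et al. (2024), one table thus serves all initial states and risk levels.

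The *width* of an arbitrary policy is the largest number of distinct actions that it takes with positive probability at a single time and state. Executing a $K$-step table gives width at most $K$.

Rounding the risk level gives the following baseline. The argument is standard (see Section 5).

**Proposition 2.2.** *Every MDP has an $(\varepsilon,0)$-optimal table with $\lceil T/\varepsilon\rceil+1$ steps.*

The uniform grid of Hau et al. needs this many levels even on very simple problems.

**Example 2.3.** Let $\gamma=1$. A safe first action pays $1$ and ends the episode. A risky one enters a chain that pays $2$ at time $T-1$, but each transition ends the episode with probability $\alpha/T$. Then $v^\star=2$. For $1/\alpha\le J<T/\alpha$, the greedy policy of the $J$-level lower-bound recursion of Hau et al. (2024, Section 4.1) takes the safe action and surely earns $1$.

## 3 Horizon-Free Dynamic Programming

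A coarse rule cannot match the best action at every target. We show that it can match every action in a weighted average over targets, and that this weaker comparison survives the Bellman recursion. Proofs are in Appendix B.

Adding a constant to all rewards shifts $z_k$ by an amount that depends only on $k$. We therefore assume $\underline R=0$ throughout this section.

### 3.1 Rules with Few Steps

The main tool does not involve MDPs. Think of $g_a(z)$ as the cost of action $a$ at position $z$. We want a rule that beats every constant action on every prefix, after crediting it with a tiny fraction $\nu$ of its overall advantage.

**Lemma 3.1.** *Let $(g_a)_{a\in\mathcal A}$ be integrable functions on $[0,R]$, and let $\nu\in(0,1]$. There is a rule $f$ with at most $2\lceil\log_2(1/\nu)\rceil+3$ steps such that*

$$\int_0^R\big(\mathbf 1\{z\le y\}+\nu\big)\big(g_{f(z)}(z)-g_a(z)\big)\,dz\le0\qquad\forall a\in\mathcal A,\ y\in[0,R].$$

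The dependence on $\nu$ is only logarithmic because overwriting one well-chosen interval halves the regret on all prefixes at once.

### 3.2 A Potential for Failure Probabilities

Fix $\varepsilon\in(0,1)$ and $\eta>0$, and set

$$L=\log\Big(2+\frac{2\varepsilon R}{\eta}\Big),\quad \lambda=\frac{\varepsilon}{L},\quad \sigma=\varepsilon R,\quad \nu=e^{-1/\lambda-2R/\sigma},\quad K=\Big\lfloor\frac{3(L+4)}{\varepsilon}\Big\rfloor .$$

Let $F(z)$ represent the probability of missing the target $z$. For a step function $F$, define

$$\Phi[F](y)=\lambda\log\int_{\mathbb R}w(z-y)\,e^{F(z)/\lambda}\,dz,\qquad w(v)=\frac{e^{v/\sigma}}{\sigma}\big(\mathbf 1\{v\le0\}+\nu\,\mathbf 1\{v\le2R\}\big).$$

This is a soft maximum of $F$ over targets easier than $y$, with a very small extra weight on harder ones. It is monotone in $F$, and $\Phi[F+c]=\Phi[F]+c$ for constants $c$.

**Lemma 3.2.** *The potential has the following properties.*

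*(a) For any probability vector $(p_i)$ and any $c\in\mathbb R$, we have $\Phi\big[\sum_ip_iF_i(\cdot-c)\big](y)\le\sum_ip_i\Phi[F_i](y-c)$.*

*(b) $\Phi[\mathbf 1\{\cdot>0\}](y)\le\mathbf 1\{y>0\}+\lambda\log2$.*

*(c) Some $z\in[y-\eta,y]$ satisfies $F(z)\le\Phi[F](y)+\lambda\log(1+\sigma/\eta)$.*

*(d) If the step functions $(F_a)_{a\in\mathcal A}$ agree outside $[0,R]$, there is a $K$-step rule $f$ such that*

$$\Phi\big[z\mapsto F_{f(z)}(z)\big](y)\le\min_{a\in\mathcal A}\Phi[F_a](y)\qquad\forall y\ge-R.$$

Parts (a) and (d) are used at every time step and have no error term. Parts (b) and (c) are used only once.

### 3.3 The Recursion

> **Algorithm 1: Table construction**
>
> Set $F_T(s,z)=\mathbf 1\{z>0\}$. For $k=T-1,\dots,0$ and each $s\in\mathcal S$:
> 1. For each $a$, let $F_k(s,z,a)=\sum_{s'}p(s,a,s')\,F_{k+1}(s',z-\gamma^kr(s,a))$.
> 2. Let $f_k(s,\cdot)$ be the rule that Lemma 3.2(d) gives for these functions of $z$.
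> 3. Set $F_k(s,z)=F_k(s,z,f_k(s,z))$.

**Theorem 3.3.** *For every MDP, Algorithm 1 returns an $(\varepsilon,\eta)$-optimal table with at most*

$$\frac3\varepsilon\Big(4+\log\Big(2+\frac{2\varepsilon R}{\eta}\Big)\Big)$$

*steps per time and state.*

When returns are integers, a value tolerance of $\eta=1/2$ is the same as none. This gives an exponential improvement over Proposition 2.2 in the dependence on $T$.

**Corollary 3.4.** *If $\gamma=1$ and the rewards lie in $\{0,\dots,b\}$, there is an $(\varepsilon,0)$-optimal table with at most $3(4+\log(2+4\varepsilon bT))/\varepsilon$ steps.*

### 3.4 Learning the Table

Algorithm 1 uses the model, and its intermediate functions may have very many pieces. Both issues disappear if a table entry may also *raise* the target to a stored value before its action is played. The next algorithm samples the nested VaR target of Hau et al. (2024). It changes their greedy step and keeps the fine grid for only two time steps at once.

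> **Algorithm 2: Model-free table construction**
>
> Let $J=\lceil T/\varepsilon\rceil$ and $n=\lceil\frac12J^2\log(2TSA/\zeta)\rceil$. Set $q_T(s,j)=0$ for $j=1,\dots,J$. For $k=T-1,\dots,0$ and each $s\in\mathcal S$:
> 1. For each $a$, draw $n$ independent copies of $\gamma^kr(s,a)+q_{k+1}(\tilde s',\tilde j)$, with $\tilde s'\sim p(s,a,\cdot)$ and $\tilde j$ uniform. Let $\hat F_a(z)$ be the fraction of copies strictly below $z$.
> 2. Obtain $f$ from Lemma 3.2(d) for $(\hat F_a)$, and let $M(z)=\min_{z'\ge z}\hat F_{f(z')}(z')$.
> 3. Store the rule that raises $z$ to a minimizer $z'$ and plays $f(z')$.
> 4. Set $q_k(s,j)=\max\{z:M(z)\le(j-1)/J\}$.
>
> Discard $q_{k+1}$ once all states have been processed. For $(s_0,\alpha)$, start from $z_0=q_0(s_0,\lfloor J(\alpha+3\varepsilon)\rfloor+1)$.

**Theorem 3.5.** *With probability at least $1-\zeta$, Algorithm 2 gives a $(4\varepsilon,\eta)$-optimal policy for every $s_0$ and every $\alpha<1-4\varepsilon$. Its table has at most $2K$ entries per time and state. It stores $O(TSK+An)$ real numbers in total. It uses $\mathrm{poly}(T,S,A,K,\log(1/\zeta))$ samples, arithmetic operations, exponentials, and logarithms.*

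For comparison, the Q-table of Hau et al. with $J\approx T/\varepsilon$ holds about $T^2SA/\varepsilon$ numbers. The term $An$ above is scratch space that is reused across times and states.

## 4 A Matching Lower Bound

We now show that the factor $L/\varepsilon$ cannot be improved. Proofs are in Appendix C.

### 4.1 A Betting Game

A player starts in debt. In each round, the player names a stake $e^c$, subject to a table limit $c\le U$. With probability $h=1/U$, the stake is paid out and play ends. Otherwise the debt grows by $e^c(e^{\tilde\Delta}-1)$, where $\tilde\Delta$ is exponential with mean one. The goal is to be paid enough to clear the debt.

Naming exactly the debt is the classical martingale system. Naming less wastes a round, and naming more reaches the limit sooner. The log-debt ranges over an interval of length about $U$, and we will show that it must be matched to within $O(\varepsilon)$.

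The difficulty is that a player could try to steer the debt toward a few values that depend on the time. We make this expensive by inserting random waits $\tilde\tau$ between rounds. There are two variants:

- **(F) Fixed waits.** Here $\tilde\tau=2$, $B=1+\sqrt U$, and $T\ge4+4U+2\log(1/\varepsilon)$.
- **(W) Random-walk waits.** Here $\tilde\tau$ is the time at which a simple random walk first hits $2$, $B=2+2\log U$, and $T\ge4+4U^2/\varepsilon^2$.

The number $B$ will bound the benefit of steering.

**The MDP.** Let $U\ge8$ be an integer, $\gamma=1$, and $\delta=1/\lceil1/\varepsilon\rceil$. Write $\lceil x\rceil_\delta$ for $x$ rounded up to a multiple of $\delta$. The actions are $c\in\{0,\delta,\dots,U\}$. They matter only in a single *decision state*, and all rewards not listed below are zero.

1. The initial state $s_0$ draws $\tilde u_0$ uniformly from $[0,U/4]$. It leads to a state with reward $-e^{\lceil\tilde u_0\rceil_\delta+\delta}$, and then to the decision state at time $2$.
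2. With probability $h$, action $c$ leads to a state with reward $e^c$ and then to an absorbing sink.
3. Otherwise, draw $\tilde\Delta$. If $c+\lceil\tilde\Delta\rceil_\delta>U$, go to the sink. If not, go to a state with reward $-e^c(e^{\lceil\tilde\Delta\rceil_\delta}-1)$. Then count down, so as to re-enter the decision state $\min\{\tilde\tau,T\}$ steps after leaving it.

This MDP is finite and time-homogeneous, and $R\le2Te^U$.

### 4.2 The Number of Actions

**Theorem 4.1.** *In either variant, suppose that $10^4\varepsilon B\le1$. There is a level $\alpha$ such that every policy that is $(\varepsilon,\delta)$-optimal at $(s_0,\alpha)$ has width greater than $U/(160000\,\varepsilon)$. This includes randomized history-dependent policies.*

We have not optimized the constants. Let $K^\star(\varepsilon,\varrho)$ be the least $K$ such that every MDP, of any horizon, has an $(\varepsilon,\varrho R)$-optimal $K$-step table.

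**Corollary 4.2.** *There are absolute constants $c,C>0$ such that the following hold for $\varepsilon\le c$.*

*(i) Let $L=\log(2+2\varepsilon/\varrho)$. If $C\log\log(1/\varepsilon)\le L\le e^{c/\varepsilon}$, then $K^\star(\varepsilon,\varrho)=\Theta(L/\varepsilon)$.*

*(ii) If $T\ge64$ and $e^{-T/8}\le\varepsilon\le c/\sqrt T$, then $(\varepsilon,0)$-optimal tables for horizon $T$ need $\Theta(T/\varepsilon)$ steps in the worst case.*

*In both parts, the lower bound holds for the width of arbitrary policies.*

So, in the range of part (ii), the grid size $T/\varepsilon$ is optimal if one insists on the exact VaR for arbitrary real rewards. Once a finite precision is fixed, the horizon drops out.

## 5 Related Work and Discussion

The closest work is that of Hau et al. (2024), who bound the optimal VaR from both sides on a grid of risk levels and prove that Q-learning converges. Li et al. (2022) bound the number of breakpoints by $O(bT)$ for integer rewards of size at most $b$, and also propose a uniform grid of levels. Rounding the values of a monotone function, as in Proposition 2.2, underlies the approximation schemes of Halman et al. (2014) and Hoy and Nikolova (2015). It also underlies the sandwiching of monotone branching programs by Meka and Zuckerman (2013). These arguments pay an error at every stage.

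Tracking the remaining target, as in (1), is classical (Wu and Lin, 1999; Bäuerle and Ott, 2011). Recent methods put the target or the return on a grid, with rounding bounds that grow with the effective horizon (Muni et al., 2026; Mirzanejad et al., 2026). For stochastic knapsack problems, block-adaptive policies give structure that is independent of the number of items (Bhalgat et al., 2011; Li and Yuan, 2013). Their size is at least polynomial in the inverse of the allowed relative violation. We know of no earlier table bound that is both independent of $T$ and logarithmic in $R/\eta$, and of no matching lower bound.

Several ingredients have antecedents. Building a policy backward against a fixed baseline measure is the idea of Bagnell et al. (2003). The potential $\Phi$ is an entropic risk measure (Föllmer and Schied, 2016), applied here over targets. Lemma 3.1 is an offline relative of the be-the-leader argument (Kalai and Vempala, 2005) and of prediction with limited switching (Altschuler and Talwar, 2018).

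Our results count table entries. The policy still tracks a real-valued target, and we claim no improvement in sample complexity or running time. Three questions remain open. The first is the exact order of $K^\star$ outside the range of Corollary 4.2(i), in particular for fixed $\varepsilon$ as $\varrho\to0$. The second is whether infinite-horizon discounted problems admit *stationary* tables of this size. The third is whether an online Q-learning update can learn such tables directly.

## A Proofs of Section 2

Define $F_T^\star(s,y)=\mathbf 1\{y>0\}$ and

$$F_k^\star(s,y)=\min_a\sum_{s'}p(s,a,s')\,F^\star_{k+1}(s',y-\gamma^kr(s,a)). \tag{2}$$

By backward induction, $F_0^\star(s_0,y)\le\mathbb P^{\pi,s_0}[\tilde G<y]$ for every policy $\pi$. Hence

$$F_0^\star\big(s_0,v^\star(s_0,\alpha)\big)\le\alpha . \tag{3}$$

### A.1 Proof of Proposition 2.2

Let $J=\lceil T/\varepsilon\rceil$. Run (2), rounding up to a multiple of $1/J$ after each step, and call the result $\hat F_k$. Each $\hat F_k(s,\cdot)$ is a nondecreasing step function with at most $J+1$ pieces. Moreover, $\hat F_k\le F_k^\star+(T-k)/J$.

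On each piece, play an action that attains the minimum at the right endpoint. On the last piece, where $\hat F_k=1$, play any action. By monotonicity and induction, the table misses the remaining target $z$ from $(k,s)$ with probability at most $\hat F_k(s,z)$. Take $z_0=v^\star(s_0,\alpha)$ and apply (3). ∎

### A.2 Verification of Example 2.3

The risky action fails with probability at most $\alpha$, so $v^\star=2$.

With $\underline R=0$, the recursion of Hau et al. sets level $j=0$ to zero. For $j\ge1$, it takes a $j/J$-quantile of the reward plus the next value at a uniform level in $\{0,\dots,J-1\}$.

Along the chain, we claim that all levels $j<t$ are zero when $t$ steps remain. This is clear for $t=1$. If it holds for some $t<J$, the chance of ending the episode makes the next mass at zero strictly greater than $t/J$. All levels $j\le t$ then vanish, which proves the claim.

When $1\le\lfloor\alpha J\rfloor<T$, the risky action therefore has value $0$, while the safe action has value $1$. ∎

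## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

For a rule $f$, write $C_f(x,y)=\int_x^yg_{f(z)}(z)\,dz$, and write $C_a$ for the constant rule $a$. The prefix regret of $f$ is

$$\rho(f)=\max_{a,\;y\in[0,R]}\big[C_f(0,y)-C_a(0,y)\big]\ge0 .$$

**Step 1: Halving the regret.** Suppose that $\rho=\rho(f)>0$. The function

$$m(y)=\max_{a,\;0\le x\le y}\big[C_f(x,y)-C_a(x,y)\big]$$

is continuous, has $m(0)=0$, and reaches at least $\rho$. Let $y_1$ be the first point with $m(y_1)=\rho/2$, and let $(b,x_1)$ attain this maximum. Let $f'$ equal $b$ on $(x_1,y_1]$ and $f$ elsewhere. Then $f'$ has at most two more steps than $f$.

For $y\in[x_1,y_1]$,

$$C_f(0,y)-C_{f'}(0,y)=\frac\rho2-\big[C_f(y,y_1)-C_b(y,y_1)\big]\ge0,$$

because the bracket is at most $m(y_1)$. For $y\le x_1$, the two costs are equal. So at every $y\le y_1$, the regret of $f'$ is at most that of $f$, which is at most $m(y)\le\rho/2$.

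For $y\ge y_1$, the cost has fallen by exactly $\rho/2$. We conclude that

$$\rho(f')\le\rho/2,\qquad C_{f'}(0,R)=C_f(0,R)-\rho/2 .$$

**Step 2: Iterating.** Start from a constant rule that minimizes $C_a(0,R)$, and let $\rho_0$ be its regret. If $\rho_0=0$, this rule proves the lemma.

Otherwise, apply Step 1 a total of $\lceil\log_2(1/\nu)\rceil+1$ times, stopping early if the regret vanishes. The final rule $f$ has the stated number of steps and satisfies $\rho(f)\le\nu\rho_0/2$. The first application alone ensures that $C_f(0,R)-C_a(0,R)\le-\rho_0/2$ for all $a$. The integral in the lemma is therefore at most $\nu\rho_0/2-\nu\rho_0/2=0$. ∎

### B.2 Proof of Lemma 3.2

(a) Hölder's inequality gives

$$\int w\prod_i\big(e^{F_i/\lambda}\big)^{p_i}\le\prod_i\Big(\int w\,e^{F_i/\lambda}\Big)^{p_i}.$$

Take logarithms and change variables to account for the shift.

(b) The two terms of $w$ have masses $1$ and $\nu e^{2R/\sigma}=e^{-1/\lambda}$. If $y\le0$, the first term sees only $F=0$, so the integral is at most $1+e^{-1/\lambda}e^{1/\lambda}=2$. If $y>0$, the integral is at most $2e^{1/\lambda}$.

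(c) The mass of $w$ on $[-\eta,0]$ is at least $1-e^{-\eta/\sigma}\ge(1+\sigma/\eta)^{-1}$. Take $z$ to minimize $F$ on $[y-\eta,y]$.

(d) For $y\ge-R$ and $z\in[0,R]$, we have $z-y\le2R$, and hence

$$w(z-y)=\sigma^{-1}e^{-y/\sigma}\,e^{z/\sigma}\big(\mathbf 1\{z\le y\}+\nu\big).$$

Apply Lemma 3.1 to $g_a(z)=e^{z/\sigma+F_a(z)/\lambda}$, with $y$ clipped to $[0,R]$. Extend the first and last pieces of $f$ to cover $\mathbb R$. Outside $[0,R]$ the integrands agree, so the inequality follows.

Since $\log(1/\nu)=(L+2)/\varepsilon$, the number of steps is at most

$$\frac{2(L+2)}{\varepsilon\log2}+5\le\frac{3(L+4)}{\varepsilon}. \qquad ∎$$

### B.3 Proof of Theorem 3.3 and Corollary 3.4

Let $R_k=\bar R\sum_{i<k}\gamma^i\le R$. By induction, $F_k(s,z)$ is the probability that the table, run from $(k,s,z)$, collects $\sum_{i\ge k}\gamma^ir(\tilde s_i,\tilde a_i)<z$.

These sums lie in $[0,R]$. Every $F_k(s,\cdot,a)$ thus equals $0$ for $z\le0$ and $1$ for $z>R$, so Lemma 3.2(d) applies. We claim that

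$$\Phi[F_k(s,\cdot)](y)\le F_k^\star(s,y)+\lambda\log2\qquad\forall s,\ \forall y\ge-R_k . \tag{4}$$

For $k=T$, this is Lemma 3.2(b). Assume it for $k+1$, and let $y\ge-R_k$, so that $y-\gamma^kr(s,a)\ge-R_{k+1}$. Then

$$\begin{aligned}
\Phi[F_k(s,\cdot)](y)&\le\min_a\Phi[F_k(s,\cdot,a)](y)&&\text{[Lemma 3.2(d)]}\\
&\le\min_a\sum_{s'}p(s,a,s')\,\Phi[F_{k+1}(s',\cdot)](y-\gamma^kr(s,a))&&\text{[Lemma 3.2(a)]}\\
&\le F_k^\star(s,y)+\lambda\log2&&\text{[induction and (2)].}
\end{aligned}$$

Now take $y=v^\star(s_0,\alpha)\ge0$. By (3), (4) and Lemma 3.2(c), some $z_0\in[y-\eta,y]$ satisfies

$$F_0(s_0,z_0)\le\alpha+\lambda\log\big(2(1+\sigma/\eta)\big)=\alpha+\lambda L=\alpha+\varepsilon .$$

Since $\mathbb P[\tilde G<y-\eta]\le\mathbb P[\tilde G<z_0]=F_0(s_0,z_0)$, the theorem follows.

For the corollary, take $\eta=1/2$ and $R=bT$. Both $\tilde G$ and $v^\star$ are integers, so the events $\tilde G<v^\star-1/2$ and $\tilde G<v^\star$ coincide. ∎

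### B.4 Proof of Theorem 3.5

**Step 1: Representation.** By induction, all values $q_k(s,j)$ and all samples drawn at time $k$ lie in $[0,R-R_k]$. The functions $\hat F_a$ therefore agree outside $[0,R]$. The function $M$ is a nondecreasing step function. Define

$$\hat F_k(s,z):=\frac1J\,\#\{j:q_k(s,j)<z\}.$$

For $k<T$, this equals $\lceil JM(z)\rceil/J$. The initial target $z_0$ is the largest $z$ with $\hat F_0(s_0,z)\le\alpha+3\varepsilon$.

Consider a piece of $f$ with action $a$. Let $c$ minimize $\hat F_{f(z')}(z')$ over all $z'$ to the right of this piece. Because $\hat F_a$ is nondecreasing, keeping $z$ is optimal on an initial part of the piece, and raising $z$ to $c$ is optimal on the rest. The last piece needs no raise. So $2K$ entries suffice.

**Step 2: Sampling error.** An empirical distribution function of $n$ independent samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). Apply this conditionally on $q_{k+1}$ and take a union bound. With probability at least $1-\zeta$, for all $k,s,a,z$,

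$$\Big|\hat F_a(z)-\sum_{s'}p(s,a,s')\,\hat F_{k+1}(s',z-\gamma^kr(s,a))\Big|\le\frac1J . \tag{5}$$

**Step 3: Performance.** We have $\hat F_k(s,z)\le\hat F_{f(z)}(z)+1/J$. Using this and (5), the induction for (4) goes through with an extra $2/J$ per step. The total extra error is at most $2\varepsilon$. Hence some $z\ge v^\star(s_0,\alpha)-\eta$ has $\hat F_0(s_0,z)\le\alpha+3\varepsilon$, and so $z_0\ge v^\star(s_0,\alpha)-\eta$.

Conversely, missing a target implies missing any raised target. By (5) and induction, the true probability of missing $z$ from $(k,s)$ is at most $\hat F_k(s,z)+(T-k)/J$. Thus $\mathbb P[\tilde G<z_0]\le\alpha+4\varepsilon$.

**Step 4: Resources.** The algorithm stores the table, two layers of $q$, and the samples for one state. Since $J\le TK$, this is $O(TSK+An)$ numbers.

In the variable $e^{z/\sigma}$, the cumulative costs in Lemma 3.1 are piecewise linear with $O(An+K)$ breakpoints. Each of the $O(K)$ halving steps is therefore a polynomial-time scan. ∎

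## C Proofs of Section 4

Write $\tilde\Delta_{(m)}$ and $\tilde\tau_{(m)}$ for sums of $m$ independent copies of $\tilde\Delta$ and $\tilde\tau$. The sums of increments are independent of the sums of waits.

For variant (W), we use two facts about a simple random walk (Feller, 1968, Section III.7). First,

$$\mathbb P[\tilde\tau_{(m)}=2i]=\frac mi\binom{2i}{i+m}4^{-i}\qquad(i\ge m\ge1). \tag{6}$$

Second, the maximum over $n$ steps equals $j\ge0$ with the same probability that the endpoint lies in $\{j,j+1\}$. This probability is at most $n^{-1/2}$, so

$$\mathbb P[\tilde\tau_{(m)}>n]\le2m/\sqrt n . \tag{7}$$

Define

$$V(u)=1-(1-h)e^{-h(U-u)},\qquad \bar V(u)=1-e^{-h(U-u)}\qquad(u\le U),$$

and set both to zero for $u>U$. Direct integration gives $\bar V(u)=\mathbb E\,V(u+\tilde\Delta)$. On $[0,U]$, we have $V=h+(1-h)\bar V$ and $\bar V'\le-h/e$.

### C.1 A Good Policy

**Lemma C.1.** *Some policy satisfies $\mathbb P[\tilde G<0]\le1-\mathbb E\,V(\tilde u_0)+2\varepsilon$.*

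*Proof.* Always name the current debt. A payout then gives $\tilde G=0$.

The log-debt starts at a grid point $\hat u\le\tilde u_0+2\delta$. Its increments are geometric. So, if no payout intervenes, it visits each grid point of $(\hat u,U]$ independently with probability $1-e^{-\delta}$. Let $\tilde N$ count these visits.

With unlimited time, the failure probability given $\tilde u_0$ is

$$\mathbb E(1-h)^{1+\tilde N}\le(1-h)\exp\big(-h(1-\delta/2)(U-\tilde u_0-2\delta)\big)\le1-V(\tilde u_0)+\frac\delta2+2h\delta .$$

The last two terms sum to at most $\varepsilon$.

The horizon matters only if $\tilde\tau_{(\tilde N)}>T-4$. In variant (F), this has probability at most $\mathbb E[e^{\tilde N}]\,e^{-(T-4)/2}\le e^{2U-(T-4)/2}\le\varepsilon$. In variant (W), inequality (7) and $\mathbb E\tilde N\le U$ bound it by $2U/\sqrt{T-4}\le\varepsilon$. ∎

### C.2 Playing from Small Menus

Consider the betting game with no rounding and no horizon. It starts at time $2$ with log-debt $\tilde u_0$. In a round at time $t$, the player either quits and loses, or names some $c$ from a fixed menu $\mathcal M_t\subset[0,U]$. The player wins if the payout occurs in a round where $c$ is at least the log-debt.

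**Lemma C.2.** *Suppose that $0<\theta\le1/B$ and $|\mathcal M_t|\le U/(16\theta)$ for all $t$. Then every strategy wins with probability at most $\mathbb E\,V(\tilde u_0)-\theta/2400$.*

*Proof.* Mark the positions at which the menu has no suitable stake:

$$\chi_t(u)=\mathbf 1\{u<3U/4\text{ and }\mathcal M_t\cap[u,u+\theta]=\emptyset\}.$$

Count the discounted visits of the martingale system to marked positions:

$$H_t(u)=\sum_{m\ge0}(1-h)^m\,\mathbb E\,\chi_{t+\tilde\tau_{(m)}}(u+\tilde\Delta_{(m)}).$$

Let $\hat H_t(u)=\mathbb E\,H_{t+\tilde\tau}(u)$ and $\bar H_t(u)=\mathbb E\,\hat H_t(u+\tilde\Delta)$. Then $H_t=\chi_t+(1-h)\bar H_t$, and all three functions vanish for $u\ge3U/4$.

We will show that the following function bounds the winning probability:

$$W_t=V-\beta H_t,\qquad\beta=h\theta/120 .$$

**Step 1: Steering has a bounded effect.** We show that

$$|\hat H_t(u)-\bar H_t(u)|\le B . \tag{8}$$

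Written out, the two functions are

$$\hat H_t(u)=\sum_{m\ge0}(1-h)^m\,\mathbb E\chi_{t+\tilde\tau_{(m+1)}}(u+\tilde\Delta_{(m)}),\qquad
\bar H_t(u)=\sum_{m\ge0}(1-h)^m\,\mathbb E\chi_{t+\tilde\tau_{(m+1)}}(u+\tilde\Delta_{(m+1)}).$$

*Variant (F).* Pair the terms with the same $m$. For $m\ge1$, the densities of $\tilde\Delta_{(m)}$ and $\tilde\Delta_{(m+1)}$ cross only at $m$. Their total variation distance is therefore $e^{-m}m^m/m!\le(2\pi m)^{-1/2}$. The difference in (8) is at most

$$1+\int_0^\infty e^{-hx}(2\pi x)^{-1/2}dx=1+\sqrt{U/2}\le B .$$

*Variant (W).* Pair the terms with the same $\tilde\Delta_{(m)}$. By (6), for $i\ge m$,

$$\frac{\mathbb P[\tilde\tau_{(m+1)}=2i]}{\mathbb P[\tilde\tau_{(m)}=2i]}=\frac{m+1}{m}\cdot\frac{i-m}{i+m+1}\le\frac{m+1}m .$$

The total variation distance between $\tilde\tau_{(m)}$ and $\tilde\tau_{(m+1)}$ is thus at most $1/m$. The difference in (8) is at most

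$$1+\sum_{m\ge1}(1-h)^{m-1}\Big(h+\frac1m\Big)=2+\frac{\log U}{1-h}\le B .$$

This proves (8).

Since $\bar H_t(u)=e^u\int_u^\infty e^{-v}\hat H_t(v)\,dv$, we have $\bar H_t'=\bar H_t-\hat H_t$ almost everywhere. So $\bar H_t$ is $B$-Lipschitz. Because $\beta B\le h/120$, we obtain three facts:

- The function $\bar W_t:=\bar V-\beta\bar H_t$ has slope at most $-h/6$ on $[0,U]$ and vanishes on $[U,\infty)$.
- The function $V-\beta\bar H_t$ is nonincreasing on $[0,\infty)$.
- On $[0,U]$, we have $W_t=h+(1-h)\bar W_t-\beta\chi_t\ge0$. Beyond $U$, we have $W_t=0$.

**Step 2: No stake beats $W$.** Fix $t$, $u\ge0$, and $c\in\mathcal M_t$, and let $d=c-u$. If play continues, the new log-debt is

$$\tilde u'=u+\log\big(1+e^d(e^{\tilde\Delta}-1)\big)\ge u .$$

We show that

$$Q:=h\,\mathbf 1\{d\ge0\}+(1-h)\,\mathbb E\,W_{t+\tilde\tau}(\tilde u')\le W_t(u). \tag{9}$$

*Case 1: $d\ge0$.* The survival function of $\tilde u'-u$ is

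$$\psi(v)=\frac1{1+e^{-d}(e^v-1)},$$

and it satisfies $\psi+\psi'=(1-e^{-d})\psi^2$. Let $\tilde D\ge0$ be independent of $\tilde\Delta$, with $\mathbb P[\tilde D>v]=(1-e^{-d})\psi(v)^2$.

The survival function of $\tilde D+\tilde\Delta$ is the unique solution of $\phi+\phi'=\mathbb P[\tilde D>v]$ with $\phi(0)=1$. So $\tilde u'-u$ has the law of $\tilde D+\tilde\Delta$, and

$$Q=h+(1-h)\,\mathbb E\,\bar W_t(u+\tilde D).$$

If $\chi_t(u)=0$, then (9) follows because $\bar W_t$ is nonincreasing.

If $\chi_t(u)=1$, then $d>\theta$ and $u+1\le U$. Since $\psi(1)\ge1/e$ and $\theta\le1$, we have $\mathbb P[\tilde D>1]\ge\theta/(2e^2)$. Therefore

$$Q\le h+(1-h)\bar W_t(u)-\frac78\cdot\frac h6\cdot\frac{\theta}{2e^2}\le h+(1-h)\bar W_t(u)-\beta=W_t(u).$$

*Case 2: $d<0$.* Here $Q=(1-h)\,\mathbb E[V(\tilde u')-\beta\hat H_t(\tilde u')]$. If $u\ge3U/4$, then $Q\le V(u)=W_t(u)$.

Otherwise, $V(u)\ge1-e^{-1/4}>1/5$. By (8) and the monotonicity of $V-\beta\bar H_t$,

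$$Q\le(1-h)\big(V(u)-\beta\bar H_t(u)\big)+\beta B=W_t(u)+\beta\chi_t(u)+\beta B-hV(u).$$

Since $\beta(1+B)\le h/60$, inequality (9) follows.

By (9) and $W\ge0$, induction on $n$ shows that any strategy wins within $n$ rounds with probability at most $W_2(\tilde u_0)$, given $\tilde u_0$. Letting $n\to\infty$ gives the same bound for winning at all.

**Step 3: Marked positions are common.** Let $0\le m\le U/8$. By Markov's inequality, $\tilde u_0+\tilde\Delta_{(m)}<3U/4$ with probability at least $3/4$.

Given $\tilde\tau_{(m)}$ and $\tilde\Delta_{(m)}$, the variable $\tilde u_0+\tilde\Delta_{(m)}$ has density at most $4/U$. It therefore lies within $\theta$ below a menu point with probability at most $(4/U)\cdot\theta\cdot U/(16\theta)=1/4$.

So the position is marked with probability at least $1/2$. Also $(1-h)^m\ge7/8$. Hence

$$\mathbb E\,H_2(\tilde u_0)\ge\frac U8\cdot\frac78\cdot\frac12\ge\frac U{20},$$

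and $\mathbb E\,W_2(\tilde u_0)\le\mathbb E\,V(\tilde u_0)-\theta/2400$. ∎

### C.3 Proof of Theorem 4.1

Let $\alpha=1-\mathbb E\,V(\tilde u_0)+2\varepsilon$. This lies in $(0,1-\varepsilon)$ because $1/2<\mathbb E\,V(\tilde u_0)<1$. By Lemma C.1, $v^\star(s_0,\alpha)\ge0$. Every $(\varepsilon,\delta)$-optimal policy $\pi$ therefore satisfies

$$\mathbb P^\pi[\tilde G\ge-\delta]\ge\mathbb E\,V(\tilde u_0)-3\varepsilon . \tag{10}$$

Let $\mathcal M_t$ be the set of actions that $\pi$ takes with positive probability in the decision state at time $t$. A player of the unrounded game can simulate the MDP with the same random draws and copy the stakes of $\pi$. The player quits when the MDP reaches the sink or the horizon.

The initial debt in the MDP exceeds $e^{\tilde u_0}$ by at least $\delta$. Each later charge in the MDP is at least the corresponding charge in the game. The event $\tilde G\ge-\delta$ requires a payout of at least the MDP debt minus $\delta$, so it implies that the player wins.

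Take $\theta=10^4\varepsilon\le1/B$. If $\pi$ had width at most $U/(16\theta)$, Lemma C.2 would give

$$\mathbb P^\pi[\tilde G\ge-\delta]\le\mathbb E\,V(\tilde u_0)-4\varepsilon,$$

which contradicts (10). ∎

### C.4 Proof of Corollary 4.2

The upper bounds are Theorem 3.3 and Proposition 2.2.

(i) Take $U=\lfloor L/4\rfloor$ and the smallest admissible $T$. For small $c$ and large $C$, the number $L$ exceeds any prescribed constant. We choose the variant as follows.

- If $L\le8\log(1/\varepsilon)$, use (F). Then $T=O(\log(1/\varepsilon))\le e^{L/2}$ and $\varepsilon B=O(\varepsilon\sqrt{\log(1/\varepsilon)})$.
- Otherwise, use (W). Then $T=O(L^2e^{L/4})\le e^{L/2}$ and $\varepsilon B\le2\varepsilon+2c$.

In both cases, $10^4\varepsilon B\le1$. Moreover,

$$4Te^U\le4e^{3L/4}\le\frac{e^L-2}2=\frac\varepsilon\varrho,$$

so $\varrho R\le2\varrho Te^U\le\varepsilon/2\le\delta$. An $(\varepsilon,\varrho R)$-optimal policy is thus $(\varepsilon,\delta)$-optimal. Theorem 4.1 gives width $\Omega(L/\varepsilon)$.

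(ii) Use (F) with $U=\lfloor T/8\rfloor\ge8$. The horizon condition holds because $4+T/2+T/4\le T$. The condition $10^4\varepsilon B\le1$ holds for small $c$. An $(\varepsilon,0)$-optimal policy is $(\varepsilon,\delta)$-optimal, so Theorem 4.1 gives width $\Omega(T/\varepsilon)$. ∎
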